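# The Limits of General Purpose Resampling for Homogeneous Strong Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 'blocks of blocks' bootstrap of Politis and Romano (1993) resamples the summands of a given statistic. This paper asks whether the field itself can be resampled, once, for all statistics. Consider homogeneous fields on $\mathbf Z^n$ with a finite alphabet of at least four letters and mixing rate $O(e^{-k^\beta})$, $n-1<\beta<n$, observed on a cube of $N$ sites. The parameters are the means of Hölder functions of the whole field.

A scheme that generates a homogeneous pseudo-field, and is consistent for all these parameters when centered at the observed statistic, exists if and only if $n\le2$. For $n\ge2$ the minimax centering error of homogeneous schemes is $N^{-1/n}\exp\{-\Theta((\log N)^{1/n})\}$. For $n\ge3$ no homogeneous estimate of the law of the field is $\sqrt N$-consistent for all these parameters, although each can be estimated at that rate.

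The lower bounds come from an inequality that holds for every scheme when $n\ge2$. The worst-case bias is at least $N^{-o(1)}$ times the density of seams needed to assemble the pseudo-field from verbatim pieces of the data, up to a negligible remainder.

*AMS subject classifications.* Primary 62G09; secondary 62M40, 62C20.

*Key words and phrases.* Bootstrap, edge effects, isoperimetry, minimax rates, plug-in principle, random fields, strong mixing.

## 1. Introduction

Let $\{X(\mathbf t),\mathbf t\in\mathbf Z^n\}$ be a homogeneous, weakly dependent random field, observed on the cube $\mathbf E=\{1,\dots,L\}^n$ of $N=L^n$ sites. Let $\mu=E\phi(X)$ be a parameter of its infinite-dimensional distribution, and let $\bar T(X)$ be the estimate obtained by averaging $\phi$ over moving windows. The bootstrap of Efron (1979) suggests generating a pseudo-field $X^*$ from the data, without reference to $\phi$, in the hope that

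$$\sup_x\big|P^*\{\sqrt N(\bar T(X^*)-\bar T(X))\le x\}-P\{\sqrt N(\bar T(X)-\mu)\le x\}\big|\xrightarrow{P}0. \tag{1}$$

Ideally $X^*$ is itself a homogeneous field. Its law then plays the role that the empirical distribution plays for independent data.

For sequences, (1) can be achieved by joining long blocks of observations, as in Künsch (1989) and Liu and Singh (1992). Politis and Romano (1994) gave a version with stationary output. For fields, the seams between blocks occupy a fraction of order at least $N^{-1/n}$ of the sample, which is not negligible against $N^{-1/2}$ once $n\ge2$.

Politis and Romano (1993) sought one general purpose algorithm for the parameters of a random field, with an unbiased bootstrap distribution. Their 'blocks of blocks' method avoids the seams by evaluating $\phi$ first and resampling the resulting values. It produces no pseudo-field, and it needs the statistic in advance.

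One might expect a better algorithm to remove the seams. The analogous edge effect in spectral estimation, found by Guyon (1982), was removed for $n\le3$ by the tapering of Dahlhaus and Künsch (1987). Carlstein et al. (1998) reduced the effect of seams in sequences by matching blocks. Levina and Bickel (2006) proved that a texture synthesis algorithm consistently reproduces the distribution of a window. Ng, Yau and Chen (2021) generated pseudo-fields with the correct second order structure. These results concern particular constructions, as does the optimality theory of Nordman and Lahiri (2004). I know of no earlier lower bound covering all ways of generating a pseudo-field.

The purpose of this paper is to determine what any such algorithm can achieve. For finite-valued, rapidly mixing fields and Hölder functions $\phi$, there are three main findings.

- *Blocks are necessary.* If $n\ge2$, a scheme that is accurate at a polynomial rate for all these fields and parameters must, for some of them, copy polynomially large pieces of the data.
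- *There is no empirical distribution in dimension $n\ge3$.* Every homogeneous scheme violates (1) for some fixed field and parameter. This includes fitted homogeneous Markov fields, sieves and translation invariant generative models. None improves on the exponent $1/n$ obtained by wrapping the data on a torus.
- *The plane is the boundary case.* For $n=2$ the seams can be mended just well enough to give a homogeneous scheme satisfying (1).

If uniformity over all alphabets is required, then for $n\ge2$ no scheme satisfies (1), homogeneous or not.

Several ideas in the proofs are borrowed. Random functions at many scales were used for lower bounds by Ritov and Bickel (1990). Bickel and Ritov (2003) studied whether one estimate can be plugged into many functionals. The necessity of memorizing independent data appears in Feldman (2020), and limits on enlarging a sample appear in Axelrod et al. (2020). That windows of logarithmic volume fit together in only one way is the basis of shotgun assembly (Mossel and Ross (2019)). The 1-dependent fields below adapt the hard-core construction of Shearer (1985); see also Scott and Sokal (2005). The new step is to tie the bias of an arbitrary scheme to a surface area, so that isoperimetry applies.

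## 2. Definitions and assumptions

Except in Theorem 5, $X(\mathbf t)$ takes values in a fixed finite alphabet $\mathcal A\supset\{-1,1\}^2$. Distances are in the sup-norm. As in Politis and Romano (1993), $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events determined by two sets of sites at distance at least $k$. The sizes and shapes of the sets are unrestricted (cf. Bradley (2005)). The field is $j$-dependent if $\alpha(j+1)=0$.

Let $\Lambda_k=\{-k,\dots,k\}^n$ and $\tau_{\mathbf t}x=x(\mathbf t+\cdot)$. For $\phi:\mathcal A^{\mathbf Z^n}\to\mathbf R$, put
$$\operatorname{var}_k\phi=\sup\{|\phi(x)-\phi(y)|:x=y\text{ on }\Lambda_k\},\qquad \|\phi\|_\gamma=\max\{\sup|\phi|,\ \sup_{k\ge0}e^{\gamma k}\operatorname{var}_k\phi\}.$$

**Assumptions:**

$(A_1)$ The field is homogeneous, and $\alpha(k)\le C_0e^{-k^\beta}$ for all $k$, where $C_0\ge1$ and $\beta>n-1$.

$(A_2)$ The function $\phi$ is Hölder, that is, $\|\phi\|_\gamma<\infty$ for some $\gamma>0$.

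Limits are taken as $L\to\infty$, and $L$ is always assumed large. The positive constants $c,C$ may depend on $n,|\mathcal A|,\beta,C_0,\gamma$.

Let $\phi_k(x)$ be the value of $\phi$ after all letters outside $\Lambda_k$ are replaced by one fixed letter, and let $\phi_{-1}=0$. Then
$$|\phi_k-\phi_{k-1}|\le C\|\phi\|_\gamma e^{-\gamma k}. \tag{2}$$

Fix an odd integer $K\in[\log L,3\log L]$ and an integer $m\in[\log^2L,2\log^2L]$ such that $K$ divides $L^\circ=L-2m$. The divisibility is needed only for the construction in Section 3.3. Let $\mathbf E^\circ=\{m+1,\dots,L-m\}^n$ and $Q=|\mathbf E^\circ|$. The general linear statistic associated with $\phi$ is
$$\bar T(x)=\frac1Q\sum_{\mathbf t\in\mathbf E^\circ}\phi_m(\tau_{\mathbf t}x).$$

**Lemma 1.** *Under $A_1$ and $A_2$, $E|\bar T(X)-\mu|\le C\|\phi\|_\gamma N^{-1/2}$. There is a nonnegative quadratic form $\sigma^2(\phi)$ such that, for cubes $\mathbf B$ whose side tends to infinity,*
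$$|\mathbf B|^{-1/2}\sum_{\mathbf t\in\mathbf B}\{\phi_m(\tau_{\mathbf t}X)-E\phi_m(X)\}\Longrightarrow N(0,\sigma^2(\phi)),$$
*with convergence of second moments.*

A *scheme* consists of a Markov kernel for each $L$, which turns the data into a pseudo-field $X^*\in\mathcal A^{\mathbf E}$. It may depend on the data in any way, but not on $\phi$. Conditional probability and expectation given the data are denoted by $P^*$ and $E^*$.

The scheme is *homogeneous* if, given the data, $X^*$ is the restriction of a homogeneous field on $\mathbf Z^n$. The law of that field is denoted by $\hat P$, and it need not be mixing. In this case
$$\Big|E^*\bar T(X^*)-\int\phi\,d\hat P\Big|\le\|\phi\|_\gamma e^{-\gamma m}, \tag{3}$$
which is smaller than every power of $1/N$.

Call $G\subset\mathbf E^\circ$ a *seam set* if every nearest-neighbor component $\Pi$ of $\mathbf E^\circ\setminus G$ is a verbatim copy of part of the data. This means that for some $\mathbf v$, $\Pi+\mathbf v\subset\mathbf E$ and $X^*(\mathbf t)=X(\mathbf t+\mathbf v)$ on $\Pi$. These components are called *pieces*. The *seam density* $s$ is the minimum of $|G|/Q$ over all seam sets.

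The *novelty* $\nu$ is the minimum over $\mathbf v$ of the fraction of $\mathbf t\in\mathbf E^\circ$ for which $\mathbf t+\mathbf v\notin\mathbf E$ or $X^*(\mathbf t)\ne X(\mathbf t+\mathbf v)$.

**Lemma 2.** *Let $n\ge2$. For any seam set $G$, the pieces with at most $Q/2$ sites satisfy $\sum|\Pi|^{1-1/n}\le C|G|$. Consequently $s\ge c\,\nu^{1-1/n}/L$.*

**Lemma 3.** *Suppose $X=(U,V)$ takes values in $\{-1,1\}^2$ and the $U(\mathbf t)$ are independent fair signs. There is an event with probability tending to one on which every homogeneous scheme satisfies*
$$P^*(\nu\le\eta)\le12\eta\qquad\text{for all }\eta\in[1/\log L,\,1/100].$$
*In particular, if $n\ge2$, then on this event $E^*s\ge c/L$ and $P^*\{s\ge c/(L\log L)\}\ge1-12/\log L$.*

## 3. General purpose resampling of random fields

**3.1 Bias and seams.** The first theorem bounds the worst-case bias of a scheme in terms of what it does to white noise. Let $P_0$ and $E_0$ refer to data that are independent and uniform on $\{-1,1\}^2$.

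**Theorem 1.** *Let $n\ge2$ and $\gamma>0$. For every scheme and every large $L$, there are a 1-dependent homogeneous field and a function with $\|\phi\|_\gamma\le1$ such that*
$$E\{\bar T(X)-\bar T(X^*)\}\ \ge\ e^{-C(\log N)^{1/n}}E_0s-N^{-3}. \tag{4}$$

In Theorem 1 the field and the parameter may change with $L$. The next theorem holds them fixed. Here $P$ denotes the law of the field.

**Theorem 2.** *Let $n\ge2$ and $n-1<\beta<n$. There is a probability distribution on pairs $(P,\phi)$ with the following properties.*

*(a) Almost every pair satisfies $A_1$, $\operatorname{var}_k\phi\le Ce^{-k^\beta}$ and $\sigma^2(\phi)>0$. The field is of the form required in Lemma 3.*

*(b) Fix any scheme. For almost every pair there is a set of values of $L$ of density one along which, for every $\epsilon>0$, with probability tending to one,*
$$|\bar T(X^*)-\bar T(X)|\ge N^{-\epsilon}s,\qquad |E^*\bar T(X^*)-\bar T(X)|\ge N^{-\epsilon}E^*s. \tag{5}$$

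In the next two corollaries, $(P,\phi)$ is such a pair and $L$ runs through the corresponding set.

**Corollary 1.** *Suppose $\bar T(X^*)-\bar T(X)=O_P(N^{-\kappa})$, where $0<\kappa\le1/2$, and let $\epsilon>0$.*

*(a) If $\kappa\le1/n$, all but $o_P(N)$ sites of $X^*$ lie in verbatim pieces having at least $N^{n\kappa-\epsilon}$ sites.*

*(b) If $\kappa>1/n$, $X^*$ agrees with a single translate of the data at all but $o_P(N^{(1-\kappa)n/(n-1)+\epsilon})$ sites of $\mathbf E^\circ$.*

For example, a scheme satisfying (1) for this pair in three dimensions returns a translate of the data at all but $N^{3/4+\epsilon}$ sites of $\mathbf E^\circ$.

**3.2 Homogeneous schemes.** By Lemma 3, a homogeneous scheme cannot stay that close to the data.

**Corollary 2.** *Let $n\ge3$ and let the scheme be homogeneous. For every $\epsilon>0$, with probability tending to one,*
$$|\bar T(X^*)-\bar T(X)|\ge N^{-1/n-\epsilon}\qquad\text{and}\qquad\Big|\int\phi\,d\hat P-\mu\Big|\ge N^{-1/n-\epsilon}.$$
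*In particular, the bootstrap distribution in (1) escapes to infinity.*

**3.3 The mended circular bootstrap.** The following construction finds a periodic field whose window frequencies are close to those of a 'blocks of blocks' resample.

Let $J$ be either $1$ or $K$. Divide $\mathbf E^\circ$ into $J^n$ cubes $\mathbf B_j$ of side $\ell=L^\circ/J$, and draw a list $I$ of $J^n$ of these cubes with replacement. For $k\le m$, let $F_k^I$ be the empirical distribution of the patterns $(\tau_{\mathbf t}X)|_{\Lambda_k}$, as $\mathbf t$ runs through the listed cubes with multiplicity. Then
$$\bar T^I=\int\phi_m\,dF_m^I$$
is the 'blocks of blocks' statistic for disjoint blocks, and $E^*\bar T^I=\bar T(X)$.

For a configuration $y$ with period $L^\circ$ in every coordinate, let $F_k(y)$ be the distribution of its patterns over one period. Given weights $\lambda_k>0$, choose $y$ to minimize
$$\Psi(y)=\sum_{k=0}^m\lambda_k\|F_k(y)-F_k^I\|_1,$$
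and let $X^*$ be a uniformly random translate of $y$. This is a homogeneous scheme, and it uses neither $\phi$ nor the mixing rate.

**Lemma 4.** *Let $n\ge2$ and assume $A_1$. For every fixed list $I$,*
$$E\min\Psi\le\begin{cases}C\ell^{-1}\exp\{-c(\log N)^{1/n}\}&\text{if }\lambda_k=e^{-\gamma k},\\ C\ell^{-1}\exp\{-c(\log N)^{1/(2n)}\}&\text{if }\lambda_k=e^{-\sqrt k}.\end{cases}$$

Define the minimax centering error by
$$R_N=\inf\ \sup\ E|E^*\bar T(X^*)-\bar T(X)|.$$
The infimum is over homogeneous schemes. The supremum is over $\|\phi\|_\gamma\le1$ and over the fields satisfying $A_1$ with given $C_0$ and $\beta$.

**Theorem 3.** *For $n\ge2$, $\beta>n-1$ and $\gamma>0$,*
$$N^{-1/n}e^{-C(\log N)^{1/n}}\le R_N\le N^{-1/n}e^{-c(\log N)^{1/n}}.$$
*The same bounds hold if the supremum is restricted to 1-dependent fields. If $n\ge3$, they also hold for the risk $E|\int\phi\,d\hat P-\mu|$.*

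In the plane the second factor makes the centering error negligible. This leads to the following dichotomy.

**Theorem 4.** *(a) Let $n\le2$. The mended circular bootstrap with $J=K$ and $\lambda_k=e^{-\sqrt k}$ satisfies (1) whenever $A_1$ and $A_2$ hold and $\sigma^2(\phi)>0$. Moreover, $\int\phi\,d\hat P=\bar T(X)+o_P(N^{-1/2})$.*

*(b) Fix $\beta\in(n-1,n)$. A homogeneous scheme satisfying (1) for all fields with $\alpha(k)=O(e^{-k^\beta})$, and all Hölder $\phi$ with $\sigma^2(\phi)>0$, exists if and only if $n\le2$.*

**3.4 Unrestricted alphabets.** The results so far leave room for inhomogeneous schemes that change very few sites. These fail too if uniformity over alphabets is required. In the next theorem the field takes values in $\mathbf R^2$, $\phi$ is a measurable function of the sites in $\Lambda_1$, and $m=1$.

**Theorem 5.** *Let $n\ge2$, and let $D_N(P,\phi)$ be the expectation of the left side of (1). For every scheme, homogeneous or not,*
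$$\liminf_{L\to\infty}\ \sup D_N(P,\phi)>0,$$
*where the supremum is over 2-dependent homogeneous fields and functions with $|\phi|\le2$ and $\sigma^2(\phi)\ge1/2$.*

## 4. Remarks and examples

**4.1 Parameters of a finite-dimensional marginal.** For a fixed finite alphabet, the obstruction to $\sqrt N$-consistency concerns parameters of the whole distribution. Theorem 2 uses $\operatorname{var}_k\phi\le Ce^{-k^\beta}$ with $\beta$ arbitrarily close to $n$, and that exponent is the limit.

To see this, let $F_k$ be the empirical window distributions and $P_k$ the window distributions of a law $P$. Put $\lambda_k=|\mathcal A|^{-2(2k+1)^n}$, and let $\hat P$ minimize $\sum_{k\le m}\lambda_k\|\hat P_k-F_k\|_1$ over the compact set of homogeneous laws. The true law is a competitor, so by (6) below the minimum is $O_P(N^{-1/2})$. Hence $\int\phi\,d\hat P-\mu=O_P(N^{-1/2})$ whenever $\operatorname{var}_{k-1}\phi=O(\lambda_k)$, in every dimension.

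**4.2 Unmended blocks.** If cubes of side $\ell$ are simply placed side by side, a fraction $O(k/\ell)$ of the windows of radius $k$ meet a seam. By (2) the centering error is $O(1/\ell)$. Thus blocks of about $N^{n\kappa}$ sites give accuracy $N^{-\kappa}$, which matches Corollary 1(a).

Mending matters in the plane. Suppose the raw data are wrapped on a torus of side $L$, and $\phi$ is the product of two neighboring values with covariance $\varrho\ne0$. The wrap has bias $-(\varrho+o(1))/L$, the same order as the standard error.

**4.3 Scope.** The lower bounds concern pseudo-fields and centering at the observed statistic. They do not exclude recentering at $E^*\bar T(X^*)$, subsampling, or resampling the values of $\phi$. They show that for $n\ge3$ some departure from a homogeneous scheme of the form (1) is unavoidable.

The positive results use a finite alphabet and the fast rate in $A_1$. The minimization in Section 3.3 is finite, but no efficient algorithm for it is claimed.

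## 5. Technical proofs

The following fact is used several times. If the $U(\mathbf t)$ are independent fair signs and $\mathbf u\ne\mathbf0$, then the products $U(\mathbf t)U(\mathbf t+\mathbf u)$ are also independent fair signs. This holds because the edges $\{\mathbf t,\mathbf t+\mathbf u\}$ form a forest.

**Proof of Lemma 1.** If $|f|\le1$ and $f$ depends only on $\Lambda_k$, then $|Cov(f(X),f(\tau_{\mathbf t}X))|\le4\alpha(|\mathbf t|-2k)$ for $|\mathbf t|>2k$. Hence, for any finite $\mathbf B$,
$$Var\sum_{\mathbf t\in\mathbf B}f(\tau_{\mathbf t}X)\le C(k+1)^n|\mathbf B|. \tag{6}$$
Together with (2), this gives the first claim. It also shows that the normalized sum for $\phi_m-\phi_k$ has standard deviation at most $\epsilon_k$, where $\epsilon_k\to0$, uniformly in $\mathbf B$ and $m\ge k$.

For fixed $k$, the field $\phi_k(\tau_{\mathbf t}X)$ is bounded and homogeneous, and its mixing coefficients decay faster than any power. Its normalized sums therefore have a limiting variance $\sigma_k^2$, and they converge in law to $N(0,\sigma_k^2)$ by Bolthausen (1982). The sequence $\sigma_k$ is Cauchy, and letting $k\to\infty$ completes the proof. □

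**Proof of Lemma 2.** A subset $\Pi$ containing at most half of a discrete cube is joined to the rest of the cube by at least $c|\Pi|^{1-1/n}$ edges (Bollobás and Leader (1991)). For a piece, each such edge ends in $G$, and each site of $G$ meets at most $2n$ edges. This proves the first claim.

These pieces therefore have at most $(C|G|)^{n/(n-1)}$ sites in total, and there is at most one other piece. Hence $\nu Q\le|G|+(C|G|)^{n/(n-1)}$, which gives the second claim. □

**Proof of Lemma 3.** Consider the event that, for every $\mathbf u\neq\mathbf 0$ and every box $\mathbf B$ with $\mathbf B,\mathbf B+\mathbf u\subset\mathbf E$ and $|\mathbf B|\ge Q/4$, we have $U(\mathbf t)\ne U(\mathbf t+\mathbf u)$ for at least a third of the sites of $\mathbf B$. By Hoeffding's inequality and a union bound, its probability tends to one.

On this event, suppose that $X^*$ and $\tau_{j\mathbf e_1}X^*$ both have novelty at most $\eta$, where $0<j\le L^\circ/2$. Let $\mathbf v$ and $\mathbf v'$ be the corresponding translations. Since at most a fraction $\eta$ of $\mathbf E^\circ$ is moved outside $\mathbf E$, we have $|v_1|,|v_1'|\le m+\eta L$.

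The box $\mathbf E^\circ\cap(\mathbf E^\circ+j\mathbf e_1)$ has at least $Q/2$ sites. For all but $2\eta Q$ of them, the points $\mathbf t+\mathbf v$ and $\mathbf t+\mathbf v'-j\mathbf e_1$ lie in $\mathbf E$ and carry the same letter. The sites for which both points lie in $\mathbf E$ thus form a box of size at least $Q/4$, with at most $2\eta Q<Q/12$ disagreements. Hence $\mathbf v'-\mathbf v=j\mathbf e_1$, and $j\le2m+2\eta L\le3\eta L$.

It follows that among the shifts of $X^*$ by $i\lceil4\eta L\rceil\mathbf e_1$, $0\le i<\lfloor1/(10\eta)\rfloor$, at most one has novelty at most $\eta$. These shifts have the same conditional law, so $P^*(\nu\le\eta)\le12\eta$. The last claims follow from Lemma 2. □

**Proof of Theorem 1.** Let $M$ be the least positive integer with
$$(2M-1)^n\ge7\log_2N. \tag{7}$$
Then $M$ is of exact order $(\log N)^{1/n}$, and $M\le m$. Write letters of $\{-1,1\}^2$ as $(u,v)$, and call all other letters foreign. Let $(a,b)$ be one of the three coordinate systems $(u,v)$, $(v,u)$, $(uv,u)$, numbered $j=1,2,3$. For $h:\{-1,1\}^{\Lambda_M}\to\{-1,1\}$ define
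$$\chi(x)=h(a|_{\Lambda_M})\prod_{\mathbf t\in\Lambda_M}b(\mathbf t),$$
with $\chi=0$ if $\Lambda_M$ contains a foreign letter.

*The field.* Put $\Delta=(4M+1)^n$ and $p=1/(e\Delta)$. For a finite set $A$ of sites, let
$$Z(A)=\sum_S\prod_{\mathbf t\in S}p\,\chi(\tau_{\mathbf t}x),$$
where $S$ ranges over the subsets of $A$ whose windows $\mathbf t+\Lambda_M$ are pairwise disjoint.

We claim that $Z(A)\ge(1-1/\Delta)Z(A\setminus\mathbf t)>0$ for $\mathbf t\in A$. Indeed, $Z(A)=Z(A\setminus\mathbf t)+p\chi(\tau_{\mathbf t}x)Z(A')$, where $A'$ is obtained from $A\setminus\mathbf t$ by deleting at most $\Delta-1$ sites. By induction on $|A|$, $0<Z(A')\le eZ(A\setminus\mathbf t)$, and the claim follows.

For finite $\mathbf F$, let $f_{\mathbf F}=Z(\{\mathbf t:\mathbf t+\Lambda_M\subset\mathbf F\})$. Averaging over the letter at a site removes exactly the terms with a window covering that site. So the $f_{\mathbf F}$ are consistent probability densities with respect to $P_0$, and they define a homogeneous field.

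If $\mathbf F_1$ and $\mathbf F_2$ are at distance at least 2, any window in their union lies in one of them. Thus $f_{\mathbf F_1\cup\mathbf F_2}=f_{\mathbf F_1}f_{\mathbf F_2}$, and the field is 1-dependent.

*Uniqueness of windows.* Let $\mathcal U$ be the event that the identity
$$U(\mathbf t_1+\cdot)V(\mathbf t_2+\cdot)=(UV)(\mathbf t_3+\cdot)\quad\text{on }\Lambda_{M-1},$$
with all $\mathbf t_i+\Lambda_{M-1}\subset\mathbf E$, holds only when $\mathbf t_1=\mathbf t_2=\mathbf t_3$. Under $P_0$, any other triple satisfies the identity with probability $2^{-|\Lambda_{M-1}|}$. So $P_0(\mathcal U^c)\le N^{-4}$ by (7). On $\mathcal U$, each of $U$, $V$ and $UV$ has distinct patterns on distinct translates of $\Lambda_{M-1}$ in $\mathbf E$.

*The bias.* Now let the values of $h$ be independent fair signs, and let $E_h$ denote expectation over them. For data in $\mathcal U$ we have $E_hf_{\mathbf E}=1$. Hence $\mathcal U^c$ also has probability at most $N^{-4}$ under the mixture.

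Still for data in $\mathcal U$, let $y$ be any configuration. Only terms with $|S|=1$ contribute to $E_h\{f_{\mathbf E}\,\chi(y)\}$. This expectation equals $p$ if $y|_{\Lambda_M}$ is a data window. It is at most $p$ if $y$ has the same $a$-pattern as some data window, and it is zero otherwise.

Let $G_j$ be the set of $\mathbf t\in\mathbf E^\circ$ at which the window of $X^*$ contains a foreign letter, or has an $a$-pattern that does not occur in the data. Since the scheme does not depend on $h$,
$$E_hE\{\bar T_\chi(X)-\bar T_\chi(X^*)\}\ge p\,E_0\{1_{\mathcal U}|G_j|/Q\}-2N^{-4}. \tag{8}$$

On $\mathcal U$, the set $G_1\cup G_2\cup G_3$ is a seam set. For $\mathbf t$ outside it, the three patterns of $X^*$ at $\mathbf t$ occur in the data at centers $\mathbf t_1,\mathbf t_2,\mathbf t_3$, and these must coincide. Call the common center $\pi(\mathbf t)$. If the neighbor $\mathbf t+\mathbf e$ is also outside the set, the data agree on $\pi(\mathbf t)+\mathbf e+\Lambda_{M-1}$ and $\pi(\mathbf t+\mathbf e)+\Lambda_{M-1}$. Hence $\pi(\mathbf t+\mathbf e)=\pi(\mathbf t)+\mathbf e$, and $\pi$ is a translation on each component.

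Averaging (8) over $j$, some $j$ and $h$ give a bias of at least $(p/3)E_0s-3N^{-4}$. The function $\phi=e^{-\gamma M}\chi/2$ has $\|\phi\|_\gamma\le1$ and satisfies (4). □

**Proof of Theorem 2.** Choose $\beta'\in(\beta,n)$ and $p_j=c\exp(-j^{\beta'})$, $j\ge1$, with $\sum p_j\le1/2$. Let the functions $h_j:\{-1,1\}^{\Lambda_j}\to[-1,1]$ have independent uniformly distributed values. Put $g=\sum_jp_jh_j$ and $g_{<j}=\sum_{i<j}p_ih_i$.

Define $X=(U,V)$ as follows. The $U(\mathbf t)$ are independent fair signs. Given $U$, the $V(\mathbf t)$ are independent signs with means $g_{\mathbf t}=g(\tau_{\mathbf t}U)$. With independent $\xi_0,\xi_1,\dots$ uniform on $[0,1]$, let
$$\phi=\xi_0u(\mathbf0)+\sum_{j\ge1}\xi_jp_j\psi_j,\qquad \psi_j=\{v(\mathbf0)+g_{<j}(u)\}h_j(u).$$
Each term is set to zero if its window contains a foreign letter. Clearly $\operatorname{var}_k\phi\le Ce^{-k^\beta}$.

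*Step 1: mixing.* Let $U^{\mathbf i}$ be $U$ with the sign at $\mathbf i$ reversed, and put $a_{\mathbf{it}}=g_{\mathbf t}(U^{\mathbf i})-g_{\mathbf t}(U)$. Then $|a_{\mathbf{it}}|\le d(\mathbf t-\mathbf i)$, where $d(\mathbf t)=2\sum_{j\ge|\mathbf t|}p_j$. Put $d_k=\sum_{|\mathbf t|\ge k/2}d(\mathbf t)$.

Let $A_1,A_2$ be events determined by finite sets $\mathbf F_1,\mathbf F_2$ at distance at least $k$. Their covariance equals that of $q_1=P(A_1|U)$ and $q_2=P(A_2|U)$. Let $H_1,H_2$ be the sets of sites at distance less than $k/2$ from $\mathbf F_1,\mathbf F_2$ respectively. These sets are disjoint. For $\mathbf i\notin H_1$, a change of measure gives
$$q_1(U^{\mathbf i})-q_1(U)=E\{1_{A_1}(W_{\mathbf i}-1)\mid U\},\qquad W_{\mathbf i}=\prod_{\mathbf t\in\mathbf F_1}\Big(1+\frac{a_{\mathbf{it}}V(\mathbf t)}{1+V(\mathbf t)g_{\mathbf t}}\Big).$$
The conditional Gram matrix of the variables $W_{\mathbf i}-1$ has entries
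$$\prod_{\mathbf t\in\mathbf F_1}\Big(1+\frac{a_{\mathbf{it}}a_{\mathbf i'\mathbf t}}{1-g_{\mathbf t}^2}\Big)-1.$$
Since $|g|\le1/2$ and $\sum d(\mathbf t)^2<\infty$, each entry is at most $C\sum_{\mathbf t\in\mathbf F_1}|a_{\mathbf{it}}a_{\mathbf i'\mathbf t}|$ in absolute value. The absolute row sums, and hence the operator norm, are at most $Cd_k^2$. Therefore
$$\sum_{\mathbf i\notin H_1}\{q_1(U^{\mathbf i})-q_1(U)\}^2\le Cd_k^2.$$

By the Efron–Stein inequality, $q_1$ is within $Cd_k$ in $L^2$ of its conditional expectation given $U|_{H_1}$. The same holds for $q_2$ and $H_2$, and the two conditional expectations are independent. Thus $\alpha(k)\le Cd_k\le Ce^{-k^\beta}$; infinite sets follow by approximation.

Finally, $\sigma^2(\phi)$ is a quadratic polynomial in $\xi_0$ with leading coefficient one, so it is almost surely positive. This proves (a).

*Step 2: the posterior at one scale.* Take $M$ from (7), and work under the joint law of the pair, the data and $X^*$. With probability at least $1-N^{-4}$, the patterns $(\tau_{\mathbf t}U)|_{\Lambda_{M-1}}$, $\mathbf t\in\mathbf E+\Lambda_1$, are distinct. Restrict attention to this event. Let $\mathcal G$ be generated by all of $U$, by $V|_{\mathbf E}$, by $X^*$, and by the $h_j$ with $j<M$.

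The likelihood of the $h_j$ is proportional to $\prod_{\mathbf t\in\mathbf E}(1+V(\mathbf t)g_{\mathbf t})$, and $X^*$ carries no further information. For $j\ge M$, different factors involve different values of $h_j$. So the $h_j$ with $j>M$ integrate out factor by factor, and given $\mathcal G$ the values of $h_M$ are independent.

The value at the pattern centered at $\mathbf t\in\mathbf E$ has density proportional to
$$1+V(\mathbf t)g_{<M}(\tau_{\mathbf t}U)+p_MV(\mathbf t)z,\qquad -1\le z\le1.$$
Its mean is $p_M/[3\{V(\mathbf t)+g_{<M}(\tau_{\mathbf t}U)\}]$. All other values remain uniform.

Consequently $\psi_M(\tau_{\mathbf t}X)$ has conditional mean $p_M/3$ for every $\mathbf t\in\mathbf E$. Call $\mathbf t\in\mathbf E^\circ$ matched if the window of $X^*$ at $\mathbf t$ has no foreign letter, and has the same $u$-pattern and central letter as the window of $X$ at some $\pi(\mathbf t)\in\mathbf E$. The conditional mean of $\psi_M(\tau_{\mathbf t}X^*)$ is $p_M/3$ at matched sites and is nonpositive elsewhere.

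As in the previous proof, $\pi(\mathbf t+\mathbf e)=\pi(\mathbf t)+\mathbf e$ for matched neighbors. So the unmatched sites form a seam set, and $Y=\bar T_{\psi_M}(X)-\bar T_{\psi_M}(X^*)$ satisfies
$$\theta:=E(Y|\mathcal G)\ge p_Ms/3.$$

*Step 3: no cancellation.* Given $\mathcal G$, $Y$ is a linear form in independent log-concave variables, so its law is log-concave. If $\theta>0$, its standard deviation $\omega$ is positive, and its density is at most $1/\omega$ (Lovász and Vempala (2007), Section 5). Using also Chebyshev's inequality, for $\eta\le1/2$,
$$P(|Y|<\eta\theta\mid\mathcal G)\le\min\{2\eta\theta/\omega,\ 4\omega^2/\theta^2\}\le3\eta^{2/3}.$$

Next write $\bar T_\phi(X)-\bar T_\phi(X^*)=\xi_Mp_MY+Y'$, where $(Y,Y')$ is independent of $\xi_M$. This is smaller than $\eta p_M|Y|$ in absolute value with probability at most $2\eta$. Taking $\eta=e^{-M}$, the inequality
$$|\bar T(X^*)-\bar T(X)|\ge e^{-2M}p_M^2\,s/3 \tag{9}$$
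fails with probability at most $6e^{-2M/3}$. Since $\beta'<n$, the factor $e^{-2M}p_M^2$ is $N^{-o(1)}$.

Omitting $X^*$ from $\mathcal G$ and replacing $Y$ by $E^*Y$ gives the same statement with $E^*\bar T(X^*)$ and $E^*s$.

Let $\rho_L$ be the sum of the two failure probabilities, conditionally on the pair. Since $\sum_LL^{-1}\exp\{-c(\log L)^{1/n}\}<\infty$, we have $\sum_L\rho_L/L<\infty$ for almost every pair. By Kronecker's lemma the Cesàro means of $\rho_L$ tend to zero. So $\rho_L\to0$ along a set of density one, which proves (b). □

**Proof of Corollaries 1 and 2.** Under the hypothesis of Corollary 1, (5) gives $s=O_P(N^{-\kappa+\epsilon'})$ for every $\epsilon'>0$. By Lemma 2, for a smallest seam set, the pieces with at most $b\le Q/2$ sites cover at most $Cb^{1/n}sQ$ sites. Taking $b=N^{n\kappa-\epsilon}$ proves (a). Part (b) follows from $\nu\le(CLs)^{n/(n-1)}$.

For Corollary 2, combine (5) with Lemma 3. Then use (3) and Lemma 1, noting that $1/n<1/2$. □

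**Proof of Lemma 4.** It suffices to construct one random periodic competitor $Y$. Its construction may use the true law of the field.

Let $r=\lfloor c(\log N)^{1/n}\rfloor$, with $c$ small enough that $|\mathcal A|^{(2r+1)^n}\le L^{1/4}$. Let $w=\lceil\lambda_r^{-1/2}\rceil$. For either choice of weights, $w=L^{o(1)}$ and $w$ exceeds every power of $\log L$. Choose $\delta>0$ with $(n-1)(1+3\delta)<\beta$, and let $a=\lfloor w^{1+3\delta}\rfloor$.

*Construction.* Divide the torus of side $L^\circ$ into $J^n$ cells, and fill them with the data from the listed cubes. Each site of the torus then corresponds to a data site, called its source.

There are $nJ^n$ faces between adjacent cells. For a given face, use coordinates in which it lies between $t_1=0$ and $t_1=1$. Remove a margin of width $2(w+2r)$ from the edges of the face, and pack the rest with a grid of $(n-1)$-dimensional cubes $D$ of side $a$. For each $D$, split the box $[-w-2r+1,w+2r]\times D$ into the *gap* $[-w+1,w]\times D$ and two *plates* of thickness $2r$. All these boxes, over all faces, are disjoint.

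Independently in each box, redraw the gap from the true conditional distribution given the two plates. The choice is arbitrary if the pair of plates has probability zero. The result is $Y$.

*The law of a box.* Each plate lies at depth more than $w$ in its cell. The sources of the two plates of a box are therefore at distance at least $2w$, whether they lie in different cubes or at opposite ends of one cube. Summing over atoms, their joint law is within $|\mathcal A|^{4ra^{n-1}}\alpha(2w)$, in $\|\cdot\|_1$, of the product of the marginals.

The same is true of the plates of a box in the true field, and by homogeneity the marginals are the same. Hence the law of $Y$ on a box is within
$$2|\mathcal A|^{4ra^{n-1}}\alpha(2w)\le e^{-w^\beta}\le L^{-10n} \tag{10}$$
of the true law.

*Counting windows.* Compare the window of radius $r$ in $Y$ at each site with the window in $X$ at its source. There are three kinds of sites.

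First, at sites of depth more than $w+r$ in their cell, the two windows are identical.

Second, consider sites whose window lies in a box. Fix a face and a pattern. Let $\zeta_D$ be the number of these sites in the box over $D$ at which $Y$ shows the pattern, minus the number at whose source $X$ shows it. Then $|\zeta_D|\le L^{o(1)}$, and $|E\zeta_D|\le L^{-9n}$ by (10).

The variable $\zeta_D$ depends only on its own randomization and on the data in two boxes of diameter $O(a)$. For each $D$, these data are at distance at least $w$ from those used by all but a bounded number of the other cubes $D'$ of the face. Since $\alpha(w)\le L^{-10n}$,
$$E\Big|\sum_D\zeta_D\Big|\le L^{o(1)}\ell^{(n-1)/2}.$$
Summing over the at most $L^{1/4}$ patterns gives at most $\ell^{n-1}w^{-\delta}$ per face.

Third, the remaining sites lie within $w+r$ of a face, and are near the boundary of some $D$ or near the edge of the face. Their number per face is at most
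$$Cw\{\ell^{n-1}r/a+\ell^{n-2}a\}\le C\ell^{n-1}w^{-\delta}.$$

Dividing by $Q=J^n\ell^n$ gives
$$E\|F_k(Y)-F_k^I\|_1\le Cw^{-\delta}/\ell\qquad\text{for }k\le r.$$
For any $k\le m$, only sites of depth at most $w+k$ contribute, so $\|F_k(Y)-F_k^I\|_1\le C(w+k)/\ell$. Therefore
$$E\Psi(Y)\le\frac C\ell\Big\{w^{-\delta}+\sum_{k>r}\lambda_k(w+k)\Big\}\le\frac C\ell\,\lambda_r^{\,c},$$
which is the claim for both choices of weights. □

**Proof of Theorem 3.** By Lemma 3, a homogeneous scheme has $E_0s\ge c/L$. Theorem 1 then gives the lower bound, using only 1-dependent fields. These satisfy $A_1$, because $\alpha(1)\le1/4<C_0/e$.

For the mended bootstrap, $\mathbf E^\circ$ is a full period of $X^*$. Writing $\phi_m=\sum_{k\le m}(\phi_k-\phi_{k-1})$ and using (2), we obtain, for either choice of weights,
$$|\bar T(X^*)-\bar T^I|\le C\|\phi\|_\gamma\min\Psi. \tag{11}$$
Take $J=1$ and $\lambda_k=e^{-\gamma k}$, so that $\bar T^I=\bar T(X)$. Lemma 4 gives the upper bound. The last assertion follows from (3) and Lemma 1. □

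**Proof of Theorem 4.** For $n=2$, Lemma 4 gives
$$\sqrt N\,E\min\Psi\le CK\exp\{-c(\log N)^{1/4}\}\to0.$$
For $n=1$, the unmended concatenation has $\Psi\le CK/L=o(N^{-1/2})$. In both cases (11) gives
$$\sqrt N\,E|\bar T(X^*)-\bar T^I|\to0.$$
Since $E^*\bar T^I=\bar T(X)$, the assertion about $\hat P$ follows from (3). It remains to prove (1) with $\bar T^I$ in place of $\bar T(X^*)$.

Let $Z_j$ be the normalized sum of Lemma 1 over $\mathbf B_j$. The $Z_j$ are identically distributed and converge to $N(0,\sigma^2(\phi))$ with second moments, so their squares are uniformly integrable. For nonadjacent cubes they depend on data at distance at least $\ell-2m\to\infty$.

Since $K\to\infty$, Chebyshev's inequality shows that the empirical distribution of the $Z_j$ converges weakly, in probability, to $N(0,\sigma^2(\phi))$. By uniform integrability its second moment also converges in probability. So the convergence holds in the Mallows metric.

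Passing to centered, normalized sums of independent draws does not increase the Mallows distance to a centered normal law (Bickel and Freedman (1981), Section 8). The variable $\sqrt Q(\bar T^I-\bar T(X))$ is such a sum. Together with Lemma 1 and Pólya's theorem, this proves (a). Part (b) follows from (a) and Corollary 2. □

**Proof of Theorem 5.** Suppose the supremum tends to zero along a subsequence. Let the $U(\mathbf t)$ be independent and uniform on $\{1,\dots,N^3\}$. Let $h$ and $\psi$ be independent random functions, defined on $\{1,\dots,N^3\}^{\Lambda_1}$ and $\{1,\dots,N^3\}$ respectively, whose values are independent fair signs. Put $V(\mathbf t)=h(\tau_{\mathbf t}U)$. Given $h$, the field $X=(U,V)$ is homogeneous and 2-dependent.

Let $\phi(x)=\psi(u(\mathbf0))$, taken as zero for values out of range. Let $b(x)=0$ if all $u$-values in $\Lambda_1$ are in range and $v(\mathbf0)=h(u)$, and let $b(x)=1$ otherwise. On the true field $b$ vanishes. Thus $\phi$ and $\phi+b$ give the same average of independent signs, and the variance of these signs tends to one in probability.

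By our supposition and the Berry–Esseen theorem, the variables
$$A=\sqrt N\{\bar T_\phi(X^*)-\bar T_\phi(X)\}\qquad\text{and}\qquad A+\sqrt N\,\bar T_b(X^*)$$
both converge to $N(0,1)$ under the joint law. The second is at least as large as the first. Comparing the expectations of their arctangents shows that $\sqrt N\,\bar T_b(X^*)\to0$ in probability.

With probability tending to one, the values of $U$ on $\mathbf E+\Lambda_1$ are distinct. Let $G$ be the set of $\mathbf t\in\mathbf E^\circ$ at which the $u$-pattern and central letter of $X^*$ are not those of $X$ at any site of $\mathbf E$. As before, $G$ is a seam set.

Given $U$, $V|_{\mathbf E}$ and $X^*$, each $\mathbf t\in G$ has $b(\tau_{\mathbf t}X^*)=1$ with probability at least $1/2$. So with conditional probability at least $1/3$, this happens at $|G|/4$ or more sites. It follows that $|G|=o_P(\sqrt N)$.

Let $\mathbf c^*$ and $\mathbf c$ be the vectors counting the occurrences of $1,\dots,N^3$ as $u$-values on $\mathbf E^\circ$, in $X^*$ and in $X$. The sites of $G$ contribute to $\mathbf c^*$ a vector of Euclidean norm at most $|G|$. A piece $\Pi$ contributes one of norm $|\Pi|^{1/2}$, which is at most $|\Pi|^{1-1/n}$ because $n\ge2$.

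By Lemma 2, $G$ and the pieces with at most $Q/2$ sites together contribute norm $o_P(\sqrt N)$, and they cover $o_P(N)$ sites. The one remaining piece is a copy of a subset of $\mathbf E$ that differs from $\mathbf E^\circ$ in $o_P(N)$ sites. Hence $\|\mathbf c^*-\mathbf c\|_2=o_P(\sqrt N)$.

Since $\psi$ is independent of $(X,X^*)$,
$$E(A^2\mid X,X^*)=N\|\mathbf c^*-\mathbf c\|_2^2/Q^2\xrightarrow{P}0.$$
This contradicts the convergence of $A$ to $N(0,1)$. □
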